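\documentclass[9pt,technote,letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title{Multi-Sensor Scheduling with Non-Convex Stochastic Triggers:
Networks on Which a Constant Packet Rate Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Event-based schedules usually keep a sensor silent while its measurement lies in a convex set, which may be random. Threshold triggers and the Gaussian triggers of Weerakkody et al. are of this kind. We show that convexity can cost an unbounded factor in communication. For every stable linear Gaussian system in steady state, we construct a network of vector sensors with correlated noise on which memoryless triggers without feedback reduce the mean error covariance to an $\epsilon$ fraction of the state covariance. They send at most $3.4\ln(2/\epsilon)$ packets per step on average, whatever the state dimension. On the same network, convex triggers with any budget fixed in advance remove at most an $\epsilon$ fraction, even with feedback from the estimator. The network is finite but extremely large, and we count packets, not bits. We also treat a white isotropic state in $\mathbb{R}^n$ and scalar sensors with independent noise and signal-to-noise ratio at most one. Over such networks, the least rate at which memoryless triggers without feedback halve the error is of order $\sqrt n$, while Gaussian triggers need at least $n/3$.
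\end{abstract}

\section{Introduction}
In remote state estimation, each packet costs a sensor energy and occupies a shared channel. An event-based schedule lets a sensor decide from its own measurement whether to transmit, so the estimator also learns from the sensors that stay silent. Weerakkody et al. \cite{source} give a multi-sensor schedule that needs no memory, no feedback and no communication between sensors. Each sensor is silent with a probability that is a Gaussian function of its measurement. This choice, due to Han et al. \cite{han} for one sensor, yields the minimum mean squared error (MMSE) estimator in closed form. In this paper we keep the architecture of \cite{source} and ask how much communication can be saved by changing only the shape of the triggers.

We first review what is known about that shape. {\AA}str\"om and Bernhardsson \cite{astrom} show that threshold sampling improves on periodic sampling for first-order systems. Lipsa and Martins \cite{lipsa} prove that a threshold is optimal for one sensor observing a first-order system. Wu et al. \cite{wu13} apply a threshold to a vector innovation, and Trimpe and Campi \cite{trimpe} compare several common triggers. Further triggers that preserve Gaussianity appear in \cite{wu16,schmitt}. Vasconcelos and Mitra \cite{vasc} study a scheduler that sees both of two Gaussian sources. Aggarwal et al. \cite{aggarwal} note that no general structural result is available for multivariate systems, and they search over unrestricted policies numerically.

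Our main result is an example in which a constant packet rate recovers a state of any dimension, although offline schedules, threshold triggers and Gaussian triggers learn almost nothing at an arbitrarily larger rate. In the example, any $t$ sensors together are almost independent of the state, where $t$ is as large as we wish. The estimator discards the contents of the packets and uses only the list of senders. To our knowledge, no unbounded gap between convex and general triggers was known in the model of \cite{source}. The result is analogous to the unbounded gap between linear and quantizing strategies in Witsenhausen's problem \cite{mitter}. We complement it with lower bounds, and with the optimal order of the rate for scalar sensors with independent noise.

The closest ideas come from secret sharing. Bogdanov et al. \cite{bivw} show that the OR of many bits can distinguish two distributions that agree on every small set of bits. This is impossible when the bits are linear functions of a uniform binary seed \cite{simple}. Here the measurements must be linear, the bits are local functions of them, and only a constant number of bits may equal one on average. We start from the weak Fourier leakage of additive shares \cite{bdir}. We amplify it using the breakdown of the central limit theorem for sums of random exponentials \cite{benarous}. As in Ebert's hat puzzle \cite{ebert}, the unwanted outcomes are gathered in a rare event.

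Section \ref{sec:setup} defines the classes of schedules. Section \ref{sec:design} states the main theorem and constructs the network and its triggers. Section \ref{sec:perf} proves the lower bound for convex schedules and examines how far the construction can be improved. Section \ref{sec:indep} treats independent noise. The conclusion lists open questions.

\textit{Notation:} $X'$ is the transpose of $X$, and $X\le Y$ means that $Y-X$ is positive semi-definite. We write $|\cdot|$ for the Euclidean norm or the size of a set, $\mathcal L(\cdot)$ for a law, and $\TV$ for the largest difference of two laws on an event. $\T=\mathbb R/\mathbb Z$ carries Lebesgue measure, and functions on $\T^d$ are identified with periodic functions on $\mathbb R^d$.

\section{Problem Setup}\label{sec:setup}
As in \cite{source}, consider
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+w_k,\qquad y_k^{(i)}=C^{(i)}x_k+v_k^{(i)},
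\end{equation}
where $x_k\in\mathbb R^n$ and $y_k^{(i)}$ is the vector measurement of sensor $i=1,\dots,m$. The noise $w_k$ and the stacked noise $v_k$ are independent white Gaussian sequences with covariances $Q>0$ and $R>0$. A \emph{network} is a choice of $m$, the $C^{(i)}$ and $R$. Throughout, $A$ is stable and the system starts in steady state. That is, $x_0\sim\mathcal N(0,\Sigma)$ is independent of the noises, with $\Sigma=A\Sigma A'+Q$.

Sensor $i$ draws an independent uniform variable $\zeta_k^{(i)}\in(0,1]$. It is silent ($\gamma_k^{(i)}=0$) if
\begin{equation}\label{eq:trigger}
\zeta_k^{(i)}\le\varphi_k^{(i)}\big(y_k^{(i)}\big),
\end{equation}
and otherwise it sends $y_k^{(i)}$ ($\gamma_k^{(i)}=1$). Here $\varphi_k^{(i)}$ is Borel with values in $[0,1]$. Let $S_k$ be the set of senders. The information set $\mathcal I_k$ contains $S_0,\dots,S_k$ and all measurements received so far. Let $\hat x_k$ and $P_k$ be the conditional mean and covariance of $x_k$ given $\mathcal I_k$. The \emph{total rate} is
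\[
\lambda\triangleq\limsup_{T\to\infty}\frac1T\sum_{k<T}\E|S_k|.
\]

A schedule is \emph{open-loop} if each $\varphi_k^{(i)}$ is a fixed function $\varphi^{(i)}$. Then $\lambda=\sum_i\lambda^{(i)}$, where $\lambda^{(i)}=\E\gamma_k^{(i)}$. An open-loop schedule is \emph{$\delta$-diffuse} if $1-\varphi^{(i)}\le\delta$ everywhere, for all $i$. The \emph{Gaussian triggers} of \cite{source} are the open-loop schedules with $\varphi^{(i)}(y)=\exp(-\frac12y'Y^{(i)}y)$ and $Y^{(i)}>0$.

A schedule is \emph{convex} if every silence set $\{y:\varphi_k^{(i)}(y)\ge\zeta\}$ is convex. In this class, $\varphi_k^{(i)}$ may depend measurably on $k$, on $\mathcal I_{k-1}$, and on an independent random seed known to all parties. The class contains all offline schedules, the Gaussian triggers, the closed-loop trigger of \cite{han}, the threshold trigger of \cite{wu13}, and send-on-delta. It does not contain schedules in which sensors process their earlier unsent measurements.

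\section{Trigger Design}\label{sec:design}
Define
\begin{equation}\label{eq:kappa}
\kappa\triangleq\max_{h>0}\frac{1-(1+h)e^{-h}}{h}=0.298\ldots,
\end{equation}
and let $h_*\approx1.79$ be the maximizer. The numerator is the probability that a Poisson variable of mean $h$ is at least two.

\begin{theorem}\label{thm:main}
Let $A$ be stable, $Q>0$, $B,\bar B>0$ and $0<\epsilon<1$. There is a finite network, with vector sensors and correlated noise, for which both statements below hold.
\begin{enumerate}
\item Some $\epsilon$-diffuse open-loop schedule has $\lambda\le B$ and
\[
\E[P_k]\le(e^{-\kappa B}+\epsilon)\Sigma\quad\text{for all }k.
\]
This bound is achieved by an estimator that uses only $S_k$.
\item Every convex schedule with $\lambda\le\bar B$ has
\[
\frac1T\sum_{k<T}\E[P_k]\ge(1-\epsilon)\Sigma\quad\text{for all large }T.
\]
\end{enumerate}
\end{theorem}

Using $\epsilon/2$ in place of $\epsilon$ and $B=\kappa^{-1}\ln(2/\epsilon)$ gives $\E[P_k]\le\epsilon\Sigma$ at a rate below $3.4\ln(2/\epsilon)$. For instance, in every dimension there is a network on which $16$ packets per step remove $99\%$ of the variance, while a convex schedule with a million packets per step removes at most $1\%$.

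We prove statement 1 here and statement 2 in the next section. Fix an even integer $t\ge2$. Statement 1 will hold for any such $t$, and its value is set in \eqref{eq:t}.

Consider finitely many \emph{readings} $F_iz+G_iu$, where $F_i,G_i$ are integer matrices, $z\in\T^d$, and $u\in\T^p$ is a \emph{mask}. We call the family \emph{blind} if, for every set $S$ of at most $t$ indices, there is a real matrix $\Gamma_S$ with
\begin{equation}\label{eq:blind}
F_i+G_i\Gamma_S=0\qquad\text{for all }i\in S.
\end{equation}
Thus a change of $z$ can be hidden from any $t$ readings by shifting the mask. An \emph{intensity on $\T^d$} is a function
\[
W(z,u)=\sum_if_i(F_iz+G_iu),
\]
where the readings are blind, each $f_i$ is continuous, periodic and nonnegative, and $\int W(z,u)\,du=1$ for every $z$. When we speak of the law of $W$ at $z$, the mask is uniform.

The mean of an intensity does not depend on $z$. The following lemma, proved in the appendix, shows that its law can depend on $z$ very strongly.

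\begin{lem}\label{lem:spike}
Let $E\subseteq\T^d$ be Borel and $H>1$. There is a sequence of intensities whose laws converge weakly, for almost every $z$, to the following limit. If $z\notin E$, the limit is the constant $1$. If $z\in E$, it equals $H$ with probability $1/H$ and $0$ otherwise.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}, statement 1]
We drop the time index. Fix $B_0\in(0,B)$ with $e^{-\kappa B_0}\le e^{-\kappa B}+\epsilon/4$.

\textit{Quantization Step:} Divide $[-\ell/2,\ell/2)^n$ into $q$ equal cubes. The map $x\mapsto z=x/\ell \bmod 1$ takes them to a partition $E_1,\dots,E_q$ of $\T^n$. For $x\in\mathbb R^n$, let $\pi(x)$ be the center of cube $j$ when $z\in E_j$. Outside the large cube we have $|\pi(x)|\le\sqrt n\,|x|$. We can therefore choose $\ell$, and then $q$, so that $\E|x-\pi(x)|^2I\le\epsilon\Sigma/8$. Next choose an integer $K$ such that $H\triangleq Kh_*/B_0>1$ and
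\begin{equation}\label{eq:K}
\frac{q(B_0^2+B_0h_*)}{K}\,\E\big(|x|+\sqrt n\,\ell\big)^2I\le\frac{\epsilon}{8}\Sigma.
\end{equation}

\textit{Network Step:} For each $j\le q$, take the $l$th intensity given by Lemma \ref{lem:spike} for $E_j$ and $H$. Let $W_{j,1},\dots,W_{j,K}$ be copies of it. All $qK$ intensities have separate masks, which we collect in $u$. For each \emph{label} $a\in\{1,\dots,K\}^q$, put
\begin{equation}\label{eq:label}
\Lambda_a(z,u)\triangleq B_0K^{-q}\prod_{j=1}^qW_{j,a_j}.
\end{equation}
Expand this product. Each term is a continuous, periodic, nonnegative function $f$ of $q$ stacked readings. For each label and each term we create $D$ sensors with that label. Such a sensor $i$ has the stacked reading, denoted $F_iz+G_iu$, and the weight $f_i=f/D$. The weights with label $a$ sum to $\Lambda_a$.

Any $t$ sensors involve at most $t$ readings of each $W_{j,b}$. Since the masks are separate, the family of all sensors satisfies \eqref{eq:blind}. The network and its triggers are
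\begin{equation}\label{eq:net}
y^{(i)}=\frac{F_ix}{\ell}+MG_iu+\frac{e^{(i)}}{M},\qquad\varphi^{(i)}=1-f_i.
\end{equation}
Here $u$ and the $e^{(i)}$ are now independent standard Gaussian vectors, drawn afresh at each step, so $R>0$. For large $D$ we have $f_i\le\epsilon$, and the schedule is $\epsilon$-diffuse.

\textit{Estimation Step:} Call coordinate $j$ \emph{matched} if two distinct senders have labels that agree in coordinate $j$. If exactly one coordinate is matched, let $\tilde x$ be the center of the corresponding cube. Otherwise let $\tilde x=0$.

We take three limits in turn. First let $M\to\infty$. Then $Mu\bmod1$ converges in law to a uniform mask and $e^{(i)}/M\to0$. By continuity of the $f_i$, the law of $S$ given $x$ converges to its law under a uniform mask with no other noise. The total rate converges to $\sum_a\int\Lambda_a\,du=B_0$.

Next let $D\to\infty$. Given $(z,u)$, the numbers of senders with the various labels converge to independent Poisson variables with means $\Lambda_a$.

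Finally let $l\to\infty$. For almost every $z\in E_j$, the vector $(\Lambda_a)$ converges in law to $(B_0K^{-q}H\chi_{a_j})$, where $\chi_1,\dots,\chi_K$ are independent Bernoulli$(1/H)$ variables. Probabilities for independent Poisson counts are bounded continuous functions of the means, so the law of the counts converges too.

The limiting model for $z\in E_j$ is as follows. Each $b$ with $\chi_b=1$ produces a Poisson$(h_*)$ number of senders with $a_j=b$. All other label coordinates are independent and uniform. Hence coordinate $j$ is unmatched with probability
\[
\Big(1-\frac{\kappa h_*}{H}\Big)^K=\Big(1-\frac{\kappa B_0}{K}\Big)^K\le e^{-\kappa B_0}.
\]
Also $\E[|S|(|S|-1)]=\E(h_*\sum_b\chi_b)^2\le B_0^2+B_0h_*$. So some other coordinate is matched with probability at most $q(B_0^2+B_0h_*)/K$. Both bounds hold conditionally on $x$.

If no other coordinate is matched, then $\tilde x=\pi(x)$ when $j$ is matched and $\tilde x=0$ when it is not. In every case $|x-\tilde x|\le|x|+\sqrt n\,\ell$. By \eqref{eq:K}, the limiting model satisfies
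\[
\E[(x-\tilde x)(x-\tilde x)']\le\Big(e^{-\kappa B_0}+\frac\epsilon4\Big)\Sigma\le\Big(e^{-\kappa B}+\frac\epsilon2\Big)\Sigma.
\]
The bound on $|x-\tilde x|$ also gives dominated convergence in all three limits. We can thus fix $l$, and then $D$, so that for all sufficiently large $M$ the rate is at most $B$ and the error matrix is at most $(e^{-\kappa B}+\epsilon)\Sigma$. The MMSE estimator does at least as well as $\tilde x$.
\end{proof}

\begin{rem}
Under a uniform mask, \eqref{eq:blind} implies that the expected number of pairs of senders agreeing in coordinate $j$ does not depend on the state. When $z\in E_j$, such pairs occur in ordinary steps. When $z\notin E_j$, they occur only in rare steps with many senders. Such steps can contribute many pairs while contributing few packets.
\end{rem}

\begin{rem}
The proof gives no useful bound on $m$, and naming a sender takes $\log_2m$ bits. Theorem \ref{thm:main} concerns the packet count used in \cite{source} and the mean of $P_k$. Our triggers do not retain the closed-form MMSE filter or the sample-path covariance bounds of \cite{source}.
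\end{rem}

\section{Performance Analysis}\label{sec:perf}
We now show that convex schedules fail on the network \eqref{eq:net}. We begin with a single step.

\begin{lem}\label{lem:convex}
In \eqref{eq:net}, let each sensor be silent exactly when its measurement lies in a given convex Borel set. For a fixed state $x$, let $O(x)$ be the set $S$ of senders together with their measurements if $|S|\le t$, and the symbol $*$ otherwise. Then
\[
\TV\big(\mathcal L(O(x)),\mathcal L(O(\bar x))\big)\le c\,|x-\bar x|/M,
\]
where $c$ depends neither on $M$ nor on the convex sets.
\end{lem}

\begin{proof}
We use two facts about a standard Gaussian vector $u$ and a fixed vector $d$. First, $\TV(\mathcal L(u),\mathcal L(u+d))\le|d|$. Second, a convex set contains exactly one of $u$ and $u+d$ with probability at most $|d|$. Indeed, the set meets each line parallel to $d$ in an interval. On that line the event has length at most $2|d|$, and the conditional density is at most $1/\sqrt{2\pi}$.

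Condition on the $e^{(i)}$ and write $y^{(i)}(x,u)$ for the measurement. For $|S|\le t$ put $d_S=\Gamma_S(\bar x-x)/(\ell M)$. By \eqref{eq:blind},
\[
y^{(i)}(\bar x,u+d_S)=y^{(i)}(x,u+d_S-d_{\{i\}})\quad\text{for all }i,
\]
and this equals $y^{(i)}(x,u)$ when $i\in S$.

Consider the event that the set of senders is $S$ and their measurements lie in a given Borel set. Passing from $(\bar x,u)$ to $(\bar x,u+d_S)$ changes its probability by at most $|d_S|$. Passing on to $(x,u)$ leaves the measurements in $S$ unchanged. It changes the decision of sensor $i$ with probability at most $|d_S-d_{\{i\}}|$, because the preimage of its silence set is convex in $u$. Summing over $i$ and $S$ proves the bound for events that exclude $*$. The other events are their complements.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, statement 2]
Choose $L\ge1$ with $A^L\Sigma(A^L)'\le\epsilon\Sigma/4$. Construct the network with an even integer
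\begin{equation}\label{eq:t}
t\ge96L(\bar B+1)/\epsilon^2.
\end{equation}
Take $M$ so large that statement 1 holds and $cL\sqrt{\tr\Sigma}/M\le\epsilon^2/96$.

Fix $k\ge L$. Let $\mathcal G$ consist of the seed, all the variables $\zeta$, and all states and measurements up to time $k-L$. It is independent of $\mathbf w=(w_{k-L},\dots,w_{k-1})$. Let $O$ be the record received during steps $k-L+1,\dots,k$, replaced by $*$ if any of these steps has more than $t$ senders. By Markov's inequality,
\[
p_k\triangleq\Pr(O=*)\le\frac1t\sum_{j=k-L+1}^k\E|S_j|.
\]

Let $O^0$ be the same record in a run with $\mathbf w$ set to zero. Then $(\mathcal G,O^0)$ is independent of $\mathbf w$. Given $\mathcal G$ and $\mathbf w$, couple the two runs one step at a time. While their records agree, they use the same convex silence sets. Their states at time $j$ differ by $x_j-A^{j-k+L}x_{k-L}$, whose mean norm is at most $\sqrt{\tr\Sigma}$. Lemma \ref{lem:convex} gives
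\begin{equation}\label{eq:ghost}
\TV\big(\mathcal L(\mathcal G,\mathbf w,O),\mathcal L(\mathcal G,\mathbf w,O^0)\big)\le\epsilon^2/96.
\end{equation}

Let $a'\Sigma a=1$ and $\xi=a'(x_k-A^Lx_{k-L})$. This is a centered Gaussian function of $\mathbf w$ with variance in $[1-\epsilon/4,1]$. Put $\phi(s)=\min\{s^2,12/\epsilon\}$. The Gaussian density is symmetric and unimodal, so for every constant $b$,
\[
\E\phi(\xi-b)\ge\E\phi(\xi)\ge\E\xi^2-\frac{\epsilon}{12}\E\xi^4\ge1-\frac\epsilon2.
\]
When $O\ne*$, we have $a'(x_k-\hat x_k)=\xi-g(\mathcal G,O)$ for a measurable $g$, which we set to zero at $*$. Independence gives $\E\phi(\xi-g(\mathcal G,O^0))\ge1-\epsilon/2$. By \eqref{eq:ghost},
\[
a'\E[P_k]a\ge1-\frac\epsilon2-\frac\epsilon8-\frac{12}{\epsilon}p_k.
\]
For large $T$ we have $\frac1T\sum_{L\le k<T}p_k\le L(\bar B+1)/t\le\epsilon^2/96$. The average of $a'\E[P_k]a$ over $k<T$ is then at least $1-3\epsilon/4-L/T$, uniformly in $a$.
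\end{proof}

We next ask whether the dependence on $B$ in Theorem \ref{thm:main} can be improved. To measure how much single sensors know, define
\[
\beta\triangleq\sum_{i=1}^m\TV\big(\mathcal L(x_k,y_k^{(i)}),\mathcal L(x_k)\otimes\mathcal L(y_k^{(i)})\big).
\]
In \eqref{eq:net}, the laws of $y^{(i)}$ at two states differ by at most $|d_{\{i\}}|$. Hence $\beta\to0$ as $M\to\infty$.

\begin{theorem}\label{thm:limits}
Consider an open-loop schedule of total rate $\lambda$ on any network, and let $k\ge1$ and $0<\delta<1$.
\begin{enumerate}
\item If the schedule is $\delta$-diffuse, then $\E[P_k]\ge\frac\pi6e^{-3\lambda/(1-\delta)}Q$.
\item If $A=0$ and $Q=I$, then
\[
\frac1n\tr\E[P_k]\ge1-\frac\lambda2-\beta-\frac{\lambda+4}{\sqrt n}.
\]
If the schedule is also $\delta$-diffuse, the term $\lambda/2$ can be replaced by $(\kappa+\delta)\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\ln\varphi^{(i)}\ge-(1-\varphi^{(i)})/(1-\delta)$, Jensen's inequality gives $\Pr(S_k=\emptyset)\ge e^{-\lambda/(1-\delta)}$. Condition on all states, measurements and decisions up to time $k-1$, and let $p$ be the conditional probability of $S_k=\emptyset$. On that event $\hat x_k$ is a constant. The variable $a'x_k$ is conditionally Gaussian with variance $\sigma^2=a'Qa$. It lies within $s\sigma\sqrt{\pi/2}$ of a given constant with probability at most $s$. The event therefore contributes at least $\int_0^p\frac\pi2\sigma^2s^2\,ds=\frac\pi6\sigma^2p^3$ to the squared error. Statement 1 follows from $\E p^3\ge(\E p)^3$.

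For statement 2 the steps are independent, so we drop $k$. Let $g$ be the unit vector along $\hat x$, or a fixed unit vector if $\hat x=0$. Then $n-\tr\E[P]=\E|\hat x|^2\le\E(g'x)^2$. The vector $g$ is constant on $\{S=\emptyset\}$, and it is a function of $y^{(i)}$ on $\{S=\{i\}\}$. Enlarge the latter event to $\{\gamma^{(i)}=1\}$ and replace the law of $(x,y^{(i)})$ by the product law. Markov's inequality then gives
\[
\Pr\big(|S|\le1,\ (g'x)^2>\sqrt n\big)\le(1+\lambda)/\sqrt n+\beta.
\]
Every event $F$ satisfies $\E[|x|^21_F]\le n\Pr(F)+\sqrt{2n}$. Taking $F=\{(g'x)^2>\sqrt n\}$, we obtain
\[
\tfrac1n\E(g'x)^2\le\Pr(|S|\ge2)+\beta+(\lambda+4)/\sqrt n.
\]
We always have $\Pr(|S|\ge2)\le\lambda/2$. In the diffuse case, condition on the measurements and put $f_i=1-\varphi^{(i)}(y^{(i)})$. A Bernoulli$(f_i)$ variable and a Poisson$(f_i)$ variable can be coupled to differ with probability at most $f_i^2\le\delta f_i$. By \eqref{eq:kappa}, the conditional probability of $|S|\ge2$ is at most $(\kappa+\delta)\sum_if_i$.
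\end{proof}

The first statement shows that diffuse schedules need a rate of order $\ln(1/\epsilon)$ on every network. The second concerns high dimension and networks with $\beta$ near zero. There, Theorem \ref{thm:main} removes a fraction $\kappa B-O(B^2)$ of the variance, so the constant $\kappa$ is optimal for diffuse schedules as $B,\delta\to0$. On such networks, any open-loop schedule needs nearly two packets per step to make the error small.

\section{Scalar Sensors with Independent Noise}\label{sec:indep}
We turn to a more conventional class of networks, for which a rate independent of the dimension is impossible. Let $A=0$, $Q=I_n$ and
\begin{equation}\label{eq:indep}
y^{(i)}=c_i'x+v^{(i)},\qquad|c_i|\le1,\qquad R=I_m,
\end{equation}
with $m$ arbitrary. A schedule \emph{halves the error} if $\tr\E[P_k]\le n/2$.

\begin{theorem}\label{thm:indep}
The following statements hold for the networks \eqref{eq:indep}.
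\begin{enumerate}
\item Gaussian triggers that halve the error have $\lambda\ge n/3$.
\item On some such network, a convex open-loop schedule halves the error with $\lambda\le3\sqrt n$.
\item Every open-loop schedule that halves the error has $\lambda\ge(n-256)/(2304\sqrt n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Statement 1:} By Theorems 1 and 2 of \cite{source}, we have $\lambda^{(i)}=1-(1+(1+|c_i|^2)Y^{(i)})^{-1/2}$ and
\[
P^{-1}=I+\sum_i\Big(\gamma^{(i)}+(1-\gamma^{(i)})\frac{Y^{(i)}}{1+Y^{(i)}}\Big)c_ic_i'.
\]
Now $Y^{(i)}/(1+Y^{(i)})\le1-(1-\lambda^{(i)})^2\le2\lambda^{(i)}$, so $\E\tr P^{-1}\le n+3\lambda$. From $\tr P\ge n^2/\tr P^{-1}$ and Jensen's inequality, $\tr\E[P]\ge n^2/(n+3\lambda)$.

\textit{Statement 2:} We estimate from the indices of unusually large measurements, an idea used for correlation estimation in \cite{hadar}. Take $D$ sensors for each vector in $\{\pm n^{-1/2}\}^n$, so that $m=2^nD$. With $B=3\sqrt n$ and $\theta=n^{1/4}$, put
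\[
1-\varphi^{(i)}(y)=\min\{1,(B/m)e^{\theta y-\theta^2}\}.
\]
This schedule is convex. It has $\lambda\le B$ because $y^{(i)}\sim\mathcal N(0,2)$. Let $Z=\sum_i\gamma^{(i)}c_i$. For $i\ne j$,
\[
\E[c_i'x\,e^{\theta y^{(i)}-\theta^2}]=\theta,\quad
\E[e^{\theta(y^{(i)}+y^{(j)})-2\theta^2}]=e^{\theta^2c_i'c_j}.
\]
As $D\to\infty$, dominated convergence gives $\E[x'Z]\to B\theta$ and $\E|Z|^2\to B+B^2\E[se^{\theta^2s}]$, where $s$ is the average of $n$ independent signs. Moreover,
\[
\E[se^{\theta^2s}]=\tanh(n^{-1/2})\cosh^n(n^{-1/2})\le\sqrt{e/n}.
\]
The best multiple of $Z$ reduces the error by $(\E[x'Z])^2/\E|Z|^2$. The limit of this ratio is at least $n/(\frac13+\sqrt e)>n/2$.

\textit{Statement 3:} Let $\Omega=\{|x|^2\le n+6\sqrt n\}$. By Chebyshev's inequality, $\Pr(\Omega)\ge17/18$. Let $O_i$ be the packet or silence of sensor $i$. Let $\mathsf P$ be the law of $(x,O_1,\dots,O_m)$ given $\Omega$, and let $\mathsf Q=\mathcal L(x|\Omega)\otimes\bigotimes_i\mathcal L(O_i)$. The $O_i$ are independent given $x$, so the relative entropy is
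\[
\mathrm{KL}(\mathsf P\|\mathsf Q)=\frac{1}{\Pr(\Omega)}\sum_i\E\big[1_\Omega\,\mathrm{KL}(\mathcal L(O_i|x)\|\mathcal L(O_i))\big].
\]
Sensors with $c_i=0$ contribute nothing. For another sensor, write $y=y^{(i)}$, $f=1-\varphi^{(i)}$ and $\xi=c_i'x/|c_i|$. Silence contributes at most $-(1-\lambda^{(i)})\ln(1-\lambda^{(i)})\le\lambda^{(i)}$ to the $i$th term. For a packet, the likelihood ratio is
\[
\frac{p(y|x)}{p(y)}=\frac{p(\xi|y)}{p(\xi)}\le\sqrt2\,e^{\xi^2/2},
\]
since $\xi$ has variance at least $1/2$ given $y$. Packets therefore contribute at most $\frac12\E[1_\Omega f(y)(1+\xi^2)]$.

The variable $|x|^2-\xi^2$ is $\chi^2_{n-1}$ and is independent of $(\xi,y)$. If $\xi^2\ge14\sqrt n$, Chebyshev's inequality gives $\Pr(\Omega|\xi,y)\le8n/\xi^4$. Thus $\xi^2\Pr(\Omega|\xi,y)\le14\sqrt n$ for every $\xi$. The $i$th term is at most $(\frac32+7\sqrt n)\lambda^{(i)}$, and so $\mathrm{KL}(\mathsf P\|\mathsf Q)\le9\sqrt n\,\lambda$.

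Let $F=\{|x-\hat x|^2\le3n/4\}$, with $\hat x$ viewed as a function of the $O_i$. If the error is halved, Markov's inequality gives $\mathsf P(F)\ge\frac13-\frac1{18}\ge\frac14$. Among balls of equal radius, the centered one has the largest Gaussian measure. The bound $\Pr(\chi_n^2\le n-2\sqrt{ns})\le e^{-s}$ of \cite{laurent} then gives $\mathsf Q(F)\le2e^{-n/64}$. By data processing,
\[
\mathrm{KL}(\mathsf P\|\mathsf Q)\ge\mathsf P(F)\ln\frac1{\mathsf Q(F)}-\ln2\ge\frac n{256}-1.
\]
Comparing the two bounds completes the proof.
\end{proof}

\section{Conclusion}
Within the open-loop architecture of \cite{source}, the shape of the triggers can change the required packet rate by an unbounded factor. On the networks constructed here, a rate independent of the state dimension gives an accurate estimate, while convex schedules fail at any rate fixed in advance. For the networks \eqref{eq:indep}, the best open-loop rate for halving the error is of order $\sqrt n$. We do not know how small the networks of Theorem \ref{thm:main} can be, or whether scalar sensors with correlated noise suffice. We also do not know whether schedules that are not diffuse can remove the factor $\ln(1/\epsilon)$ and approach two packets per step.

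\section{Appendix}
We first record two rules for forming intensities.
\begin{enumerate}
\item The constant $1$ is an intensity, with one reading whose matrices are zero. Adding such a reading preserves blindness. Hence, if $W$ is an intensity, so is $1-\eta+\eta W$ for $0\le\eta\le1$.
\item Let $W(z,u)$ be an intensity on $\T^d$, and let $V((z,u),\tilde u)$ be an intensity on $\T^{d+p}$. Then $WV$ is an intensity on $\T^d$ with mask $(u,\tilde u)$.
\end{enumerate}
To verify the second rule, expand the product. Each term depends on one reading of $W$ and one of $V$. Given at most $t$ terms, let $\Gamma$ and $\tilde\Gamma$ satisfy \eqref{eq:blind} for the readings of $W$ and $V$ that occur. A shift $\Delta$ of $z$ is hidden by shifting $u$ by $\Gamma\Delta$ and $\tilde u$ by $\tilde\Gamma\binom{\Delta}{\Gamma\Delta}$. Integrating over $\tilde u$ and then $u$ shows that the mean is one. In particular, a product of intensities on $\T^d$ with separate masks is an intensity.

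Let $d_{\mathrm{BL}}\le2$ be the bounded Lipschitz metric, which metrizes weak convergence. Call a measurable family of laws $(\nu_z)_{z\in\T^d}$ \emph{attainable} if
\[
\inf_W\int d_{\mathrm{BL}}\big(\mathcal L(W(z,\cdot)),\nu_z\big)\,dz=0,
\]
where $W$ ranges over intensities. Equivalently, the laws of some sequence of intensities converge to $\nu_z$ for almost every $z$. By the triangle inequality and dominated convergence, a pointwise weak limit of attainable families is attainable. Let $\mathrm{LN}(\theta)$ be the law of $e^Z$ with $Z\sim\mathcal N(-\theta/2,\theta)$. Thus $\mathrm{LN}(0)$ is the point mass at $1$.

\begin{lem}\label{lem:gate}
For every $d$, every Borel set $E\subseteq\T^d$ and every $\theta>0$, the family $\mathrm{LN}(\theta1_E(z))$ is attainable.
\end{lem}

\begin{proof}
Throughout, $\E$ averages over masks with $z$ fixed. Let $\delta>0$. Trigonometric polynomials are dense in $L^2(\T^d)$. Approximate $2-4\cdot1_E$ by a sum of cosines with positive rational amplitudes, and clear denominators. This gives
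\[
\omega(z)=\sum_{j=1}^N\cos2\pi(k_j'z+b_j),\qquad k_j\in\mathbb Z^d,
\]
with repeated terms allowed, such that $\omega\le-1$ on $E$ and $\omega\ge1$ off $E$, except on a set of measure at most $\delta$. It suffices to find intensities whose laws tend to $\mathrm{LN}(\theta)$ wherever $\omega\le-1$ and to $\mathrm{LN}(0)$ wherever $\omega\ge1$. If $\omega>-1$ everywhere, the constant $1$ does this. So assume that $\omega\le-1$ at some point.

\textit{Sharing Step:} Let $r=t+1$, which is odd and at least $3$. For each $j$, take a separate mask in $\T^t$ and the $r$ readings
\[
u_1,\ \dots,\ u_t,\qquad k_j'z-u_1-\dots-u_t.
\]
They are blind. If the last reading is omitted, no shift is needed. If $u_i$ is omitted, shifting $u_i$ hides the change of $z$. Moreover, any $t$ of the readings are independent and uniform. Put
\[
X_j=\sum_{i=1}^t\cos2\pi u_i+\cos2\pi\Big(k_j'z+b_j-\sum_{i=1}^tu_i\Big).
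\]
For $0<\alpha\le1/(2r)$, the function $1+\alpha X_j$ is an intensity, with $r$ terms of the form $1/r+\alpha\cos(\cdot)$.

The moments of $X_j$ of order below $r$ depend on neither $z$ nor $j$, and $\E X_j^2=r/2$. In $\E X_j^r$, only the product of all $r$ cosines depends on $z$ or $j$. It contributes $r!\,2^{1-r}\cos2\pi(k_j'z+b_j)$. The function $g(v)=v^2\ln v$ has $g^{(r)}(1)=2(r-3)!$. By Taylor's theorem, uniformly in $z$,
\[
\E g(1+\alpha X_j)=c_0(\alpha)+c_1\alpha^r\cos2\pi(k_j'z+b_j)+O(\alpha^{r+1}),
\]
where $c_1=2^{2-r}(r-3)!>0$.

Let $U=\prod_j(1+\alpha X_j)$. This is an intensity, and $\sigma\triangleq\E U^2=(1+r\alpha^2/2)^N>1$ does not depend on $z$. By independence,
\[
\mu(z)\triangleq\frac{\E[U^2\ln U]}{\sigma}=\tau+\frac{c_1\alpha^r\big(\omega(z)+O(\alpha)\big)}{1+r\alpha^2/2},
\]
where $\tau$ does not depend on $z$. Fix $\alpha$ so small that $\mu<\tau$ wherever $\omega\le-1$, and $\mu>\tau$ wherever $\omega\ge1$. Jensen's inequality for $v\ln v$, applied to $U^2$, gives $2\mu(z)\ge\ln\sigma$ for all $z$. Since $\mu<\tau$ at some point,
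\begin{equation}\label{eq:tau}
2\tau>\ln\sigma>0.
\end{equation}

\textit{Amplification Step:} Let $\bar U=U_1\cdots U_L$ be a product of copies of $U$ with separate masks. Put $\eta=e^{-L\tau}$ and $\xi=\eta(\bar U-1)$. Then $1+\xi$ is an intensity and $\E\xi=0$. The variance $\E\xi^2=\eta^2(\sigma^L-1)$ does not depend on $z$, and by \eqref{eq:tau} it tends to zero as $L\to\infty$. Using copies of $\xi$ with separate masks, define the intensity
\[
V_L=\prod_{j=1}^J(1+\xi_j),\qquad J=\lfloor\theta/\E\xi^2\rfloor.
\]
Fix a real $s$, write $\mathrm i=\sqrt{-1}$, and put
\[
\psi(v)=\frac{(1+v)^{\mathrm is}-1-\mathrm isv}{v^2},\qquad\psi(0)=-\frac{s^2+\mathrm is}{2}.
\]
This function is bounded and continuous on $[-1/2,\infty)$ and tends to zero at infinity. For large $L$ we have $\xi\ge-\eta\ge-1/2$, and
\begin{equation}\label{eq:cf}
\E e^{\mathrm is\ln V_L}=\big(1+\E[\xi^2\psi(\xi)]\big)^J.
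\end{equation}
Since $\E|(\bar U-1)^2-\bar U^2|\le3$ and $\sigma^L\to\infty$,
\[
\frac{\E[\xi^2\psi(\xi)]}{\E\xi^2}=\E\Big[\frac{\bar U^2}{\sigma^L}\psi(\xi)\Big]+o(1).
\]
Under the probability measure with density $\bar U^2/\sigma^L$, the variables $\ln U_1,\dots,\ln U_L$ are bounded, independent and identically distributed, with mean $\mu(z)$. By the law of large numbers under this measure, $\xi\to0$ in probability if $\mu(z)<\tau$, and $\xi\to\infty$ in probability if $\mu(z)>\tau$. The last display therefore tends to $\psi(0)$ in the first case and to $0$ in the second.

As $J\,\E\xi^2\to\theta$, the characteristic function \eqref{eq:cf} tends to $e^{-\theta(s^2+\mathrm is)/2}$ or to $1$, respectively. L\'evy's continuity theorem gives the two required limits.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spike}]
Fix $\theta>0$ and let $\Xi_1,\Xi_2,\dots$ be independent with law $\mathrm{LN}(\theta)$. For each $z$, define a chain by $X_0=1$ and
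\[
X_{j+1}=\begin{cases}X_j\Xi_{j+1}&\text{if }z\in E\text{ and }X_j<H,\\ X_j&\text{otherwise.}\end{cases}
\]
No $X_j$ has an atom at $H$. We show by induction that the family of laws of $X_j$ is attainable. This is clear for $j=0$.

Suppose that intensities $W_l$ converge in law to $X_j$ for almost every $z$. Apply Lemma \ref{lem:gate} on the torus of pairs $(z,u)$, where $u$ is the mask of $W_l$, to the set
\[
E_l=\{(z,u):z\in E,\ W_l(z,u)<H\}.
\]
It gives an intensity $V_l$ whose law is within $2^{-l}$ of $\mathrm{LN}(\theta1_{E_l})$ in $d_{\mathrm{BL}}$, on average over $(z,u)$. These errors are summable. So for almost every $z$, their averages over $u$ tend to zero. For such $z$, the pair $(W_l,V_l)$ has the same weak limit as the pair in which $V_l$ is replaced by an independent $\Xi_{j+1}$ on $E_l$ and by $1$ elsewhere. Because $X_j$ has no atom at $H$, the continuous mapping theorem shows that $W_lV_l$ converges in law to $X_{j+1}$. By the second rule, $W_lV_l$ is an intensity on $\T^d$. This completes the induction.

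For $z\notin E$ the chain is identically $1$. For $z\in E$, let $Z_s=\exp(b_s-s/2)$, where $b$ is a standard Brownian motion, and let $T_H$ be the first time at which $Z$ reaches $H$. With $\theta=T/N$, the variable $X_N$ has the law of $Z$ at the first time in $\{0,\theta,\dots,T\}$ at which $Z\ge H$, or at time $T$ if there is none. Almost surely $T_H\ne T$, and if $T_H$ is finite then $Z$ exceeds $H$ arbitrarily soon after $T_H$. By continuity of paths, $X_N$ converges in law to $Z_{\min(T,T_H)}$ as $N\to\infty$.

As $T\to\infty$, this bounded martingale of mean one converges to $H1_{\{T_H<\infty\}}$, because $Z_s\to0$. Hence $\Pr(T_H<\infty)=1/H$. Attainability passes to both limits, which proves the lemma.
\end{proof}

\end{document}
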